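\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Mean Field Games with a Backward Major Player:\\ Saturating Couplings Give Unique Implementation\\ without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonlinear mean field games in which the state of the major player solves a backward stochastic differential equation (BSDE) with an invertible control matrix. The minor players are diffusions on a torus with quadratic control costs and smooth nonlocal interactions. No monotonicity or smallness is assumed, and the horizon is arbitrary. The coupling to the major player satisfies a saturation condition, which in every space dimension can be met by a linear coupling to a four-dimensional major state or by a polynomial coupling to a scalar one. Given any mean field equilibrium with a bounded major state, we construct a randomized feedback rule for the major player. If the major player commits to it, the given equilibrium becomes the only one, even among equilibria driven by additional public signals, and its cost is unchanged. Hence the pessimistic and optimistic Stackelberg values of the limiting game coincide. Under the same rule, the decentralized strategies form an $O(N^{-1/2})$-Nash equilibrium of the $N$ minor players. Conversely, in every closed-loop $\epsilon$-Nash equilibrium the empirical distribution is within $O(\sqrt{\epsilon+1/N})$ of the chosen flow, in mean and in a negative Sobolev norm.
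\end{abstract}

\section{Introduction}

Mean field games \cite{LL,HMC} describe large populations of small agents who interact through their empirical distribution. A major player, whose influence does not vanish in the limit, was introduced by M. Huang \cite{H10}. Nguyen and Huang \cite{NH} and Bensoussan, Chau and Yam \cite{BCY} let this player anticipate the response of the population. J. Huang, Wang and Wu \cite{HWW} proposed a linear-quadratic-Gaussian (LQG) model in which the major player has a terminal target, so that its state solves a BSDE; see also \cite{CS}. They state that their consistency system is uniquely solvable as soon as the control coefficient $B_0$ of the major player is nonzero, with no fixed-point condition. This suggests a general question. Can the control of a major player replace the monotonicity and smallness assumptions on which the uniqueness of mean field equilibria usually rests?

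The question matters for the finite game and for the major player itself. Without uniqueness, the general convergence theory for closed-loop equilibria gives only subsequential limits, which may depend on extraneous randomness \cite{La,LLF}. Rates are obtained under monotonicity in \cite{CDLL}. Uniqueness can be restored by a common noise of infinite dimension \cite{De}, or by a Wright--Fisher noise on a finite state space \cite{BCCD}, but the noise changes the equilibria. Nonlinear major-minor games without commitment are well posed on short horizons \cite{CCP,MZZ}, and on arbitrary horizons under monotonicity and a large noise \cite{DM}; see also \cite{Me}. A leader with commitment who faces several equilibria is usually allowed to select the best one \cite{EMP,Dj}. The pessimistic leader, who prepares for the worst one, is studied in discrete time in \cite{GHZ}. Li, Zhang and Zhu \cite{LZZ} describe the continuous-time theory of such a leader as largely open.

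In this paper we answer the question positively for a major player who can commit to a randomized feedback rule. We work with smooth nonlinear games on the torus with quadratic control costs. We assume that $B_0$ is invertible and that the coupling to the major player satisfies the saturation condition (H2) below. This condition does not involve the interactions among the minor players, so a single coupling to four fixed functions serves all these games. For any equilibrium with a bounded major state, we construct one rule, independent of $N$, with the following properties.
\begin{itemize}
\item The chosen equilibrium is the only equilibrium of the limiting game, and the rule never departs from the original plan along it (Theorem \ref{t1}). Therefore pessimism costs the major player nothing in the limit (Corollary \ref{c1}).
\item The decentralized strategies form an $O(N^{-1/2})$-Nash equilibrium. Moreover, \emph{all} closed-loop $\epsilon$-Nash equilibria approach the chosen one at the rate $\sqrt{\epsilon+1/N}$ (Theorem \ref{t2}).
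\end{itemize}

The underlying principle is to compensate each agent for the deviations of the others. When arbitrary transfers are available, this is the insurance scheme of Dybvig and Spatt \cite{DS} and the insulating tariff of Weyl \cite{We}. Related work includes \cite{ACK} on unique implementation by off-path policy and \cite{CDDL} on the redesign of costs in mean field games. Our major player has no such transfers. It moves one finite-dimensional state, common to all agents and pinned at time $T$, while the required compensation ranges over an infinite-dimensional space.

The proof has three steps. First, a short pulse of the major state imitates any transfer up to a bounded error. Here we use the saturation method of Agrachev and Sarychev \cite{AS05}, in the bilinear form developed in \cite{DN,DPU,BP}. Second, very large pulses are launched with very small probabilities, proportional to the observed deviation. Lotteries of small probability are familiar from virtual implementation \cite{AS91}. Here they make the relative error small and make the non-monotone game after the pulse irrelevant, and they vanish in equilibrium. Third, a test with mixtures of strategies turns approximate compensation into exact uniqueness, with constants independent of $N$.

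Section 2 describes the model. Section 3 introduces the limiting game, constructs the rule and states the uniqueness theorem. Section 4 treats the $\epsilon$-Nash equilibria and contains the proofs of both theorems. Section 5 concludes.

\section{Problem formulation}

Fix $T>0$ and let $\T^d=\R^d/2\pi\mathbb{Z}^d$. The gradient in $x\in\T^d$ is denoted by $D$. For a scalar or vector valued distribution $\nu$ on $\T^d$, put
$$|\nu|_r^2=\sum_{p\in\mathbb{Z}^d}(1+|p|^2)^{-r}|\hat\nu(p)|^2,\qquad \hat\nu(p)=\langle\nu,e^{-\mathrm{i}p\cdot x}\rangle .$$
Fix an integer $s>d/2+1$ and write $\|\nu\|=|\nu|_{s+2}$. The norm $|\cdot|_s$ is dominated by a multiple of the total variation norm, and $\|\cdot\|$ metrizes the weak convergence of probability measures.

A \emph{public space} is a filtered probability space satisfying the usual conditions, with filtration $\{\G_t\}$, which carries a real $\{\G_t\}$-Brownian motion $W_0$. An \emph{extension} of it is a public space with a larger filtration in which all the original martingales remain martingales. Thus an extension may add public signals, but gives no advance information on the existing ones.

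There is a major player $\A_0$, and there are minor players $\A_1,\dots,\A_N$. The state of $\A_0$ takes values in $\R^q$ and satisfies
\begin{equation}\label{major}
\left\{\begin{aligned}
dx_0(t)&=\big[A_0x_0(t)+B_0u_0(t)+C_0z_0(t)\big]dt+z_0(t)dW_0(t),\\
x_0(T)&=\xi,
\end{aligned}\right.
\end{equation}
where $A_0,B_0,C_0$ are $q\times q$ matrices and $\xi$ is a bounded functional of $W_0$. The state of $\A_i$ takes values in $\T^d$ and satisfies
\begin{equation}\label{minor}
\left\{\begin{aligned}
dx_i(t)&=\big[u_i(t)+b(x_i(t),\mu^N_t)+\alpha x_0(t)\big]dt+dW_i(t),\\
x_i(0)&=x_{i0},
\end{aligned}\right.
\end{equation}
where $\mu^N_t=\frac1N\sum_{j=1}^N\delta_{x_j(t)}$, $\alpha\in\R^{d\times q}$, and the $x_{i0}$ are i.i.d.\ with law $m_0$. The cost functionals are
\begin{align}
J_0&=\E\Big\{\int_0^T\Big[\tfrac12|u_0|^2+f_0(x_0,\mu^N_t)\Big]dt+g_0(x_0(0))\Big\},\label{J0}\\
J_i&=\E\Big\{\int_0^T\Big[\tfrac12|u_i|^2+f(x_i,\mu^N_t)+\ell(x_i,x_0)\Big]dt+g(x_i(T),\mu^N_T)\Big\},\quad 1\le i\le N.\label{Ji}
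\end{align}

A \emph{plan} is a $\{\G_t\}$-progressive solution $(x_0,z_0,u_0)$ of \eqref{major} with $x_0$ bounded and $z_0,u_0$ square integrable. A \emph{rule} is a measurable nonanticipative map which produces a solution of \eqref{major}, with the same integrability, from the public information and the path of the population distribution. For a given $u_0$, equation \eqref{major} has at most one square integrable solution, so announcing $u_0$ determines the whole triple. The major player commits to a rule, and the minor players then play a Nash game.

We use the weak formulation of closed-loop strategies. Take the product of the public space with a space carrying the $x_{i0}$ and independent $d$-dimensional Brownian motions $\tilde W_1,\dots,\tilde W_N$. Let $Q$ be the product measure, let $x_i=x_{i0}+\tilde W_i$, and let $\{\F_t\}$ be the augmented filtration generated by $\{\G_t\}$ and all the $x_i$. The admissible set $\mathcal U$ consists of all bounded $\{\F_t\}$-progressive $\R^d$-valued processes. No common bound is imposed. For $u=(u_1,\dots,u_N)\in\mathcal U^N$, Girsanov's theorem gives a measure $P^u$ under which \eqref{minor} holds, and the costs are computed under $P^u$. A change of strategy therefore changes the measure, while $x_i$, $\mu^N$ and $x_0$ remain the same random variables.

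The $\tilde W_i$ are $Q$-Brownian motions also for the filtration $\{\G_T\vee\F_t\}$. Hence the $W_i$ are $P^u$-Brownian motions for this filtration, and $P^u=Q$ on $\G_T\vee\F_0$. It follows that square integrable $\{\G_t\}$-martingales are $\{\F_t\}$-martingales under $P^u$, orthogonal to $W_1,\dots,W_N$.

We make two assumptions.
\begin{description}
\item[(H1)] $B_0$ is invertible and $\ell$ is smooth. The functions $f_0,g_0$ are continuous, and $f_0(y,\cdot)$ is Lipschitz for $\|\cdot\|$, locally uniformly in $y$. The functions $b,f,g$ are smooth in $x$, and each of their $x$-derivatives, including that of order zero, is bounded uniformly in the measure. For some $L$ and all probability measures $\mu,\nu,\mu',\nu'$,
\begin{gather}
\|\phi(\cdot,\mu)-\phi(\cdot,\nu)\|_{C^1}\le L\|\mu-\nu\|,\qquad \phi=b,f,g,\nonumber\\
\begin{aligned}
&|g(x,\mu)-g(x,\nu)-g(x,\mu')+g(x,\nu')|\\
&\qquad\le L\big(\|(\mu-\nu)-(\mu'-\nu')\|+\|\nu-\nu'\|\,\|\mu'-\nu'\|\big).
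\end{aligned}\label{g2}
\end{gather}
\item[(H2)] There are a linear space $\Phi\subset C^\infty(\T^d)$ and $\varphi_1,\dots,\varphi_{l_0}\in\Phi$ such that:

(a) for each $\varphi\in\Phi$, the pair $(0,\varphi)$ is a finite convex combination of pairs $(\alpha y,\ell(\cdot,y))$ with $y\in\R^q$;

(b) $\sum_l|D\varphi_l|^2\in\Phi$, and the smallest linear space which contains $\Phi$ and is invariant under the maps $\psi\mapsto D\varphi_l\cdot D\psi$ is dense in $C(\T^d)$.
\end{description}

The conditions on $b,f,g$ hold for all couplings of the form $F\big(x,\int k(x,x')\mu(dx')\big)$ with $F$ and the vector valued kernel $k$ smooth, whatever their sign or size. Assumption (H2) concerns only $(\alpha,\ell)$, and it can be met by a very small major player. Write $x=(x^1,x')\in\T\times\T^{d-1}$. Enumerate the real trigonometric basis of $\T^{d-1}$ as $\chi_1,\chi_2,\dots$, scaled by positive constants so that $\|\chi_j\|_{C^j}\le e^{-j^2}$, and put
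$$\chi(x)=\sum_{j\ge1}\chi_j(x')\cos(jx^1).$$
For $d=1$ the sum has a single term.

\begin{proposition}\label{p1}
In every dimension $d$, \emph{(H2)} holds in each of the following cases:

\emph{(i)} $q=4$, $\alpha=0$ and $\ell(x,y)=y_1+y_2\cos x^1+y_3\sin x^1+y_4\chi(x)$;

\emph{(ii)} $q=1$, $\alpha$ is arbitrary and $\ell(x,y)=y^3+y^5\cos x^1+y^7\sin x^1+y^9\chi(x)$.

\noindent If $d=1$, the terms containing $\chi$ may be dropped.
\end{proposition}
{\it Proof.} Take $\Phi=\mathrm{span}\{1,\cos x^1,\sin x^1,\chi\}$, $\varphi_1=\cos x^1$ and $\varphi_2=\sin x^1$. Condition (a) is clear in case (i). No nonzero odd polynomial is bounded above, so the convex hull of the curve $(y,y^3,y^5,y^7,y^9)$ is $\R^5$. This gives (a) in case (ii).

We have $|D\varphi_1|^2+|D\varphi_2|^2=1$. Let $X$ be the complexified $C^\infty$-closure of the space in (b). It is invariant under $\cos x^1\partial_1$ and $\sin x^1\partial_1$, and hence under their commutator $\partial_1$. The Taylor series of $\chi$ in $x^1$ converges in $C^\infty$, so $X$ contains all translates of $\chi$ in $x^1$. By integrating them against characters we get $\chi_je^{\pm\mathrm{i}jx^1}\in X$. The operators $e^{\pm\mathrm{i}x^1}\partial_1$ send $\chi_je^{\mathrm{i}kx^1}$ to $\mathrm{i}k\chi_je^{\mathrm{i}(k\pm1)x^1}$. Starting from $k=\pm j$ we reach every $k\in\mathbb Z$, so $X$ contains all trigonometric polynomials. For $d=1$, $\chi$ is a multiple of $\cos x^1$. \hfill$\Box$

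\begin{remark}\emph{Equation \eqref{major} is that of \cite{HWW}, and for $q=1$ our condition on $B_0$ is theirs. Their LQG model is not a special case of ours, and it has no multiplicity to remove. In their notation, the limiting game of the minor players is decoupled by $\dot\Pi+(2A+D)\Pi-B^2R^{-1}\Pi^2=0$, $\Pi(T)=H\ge0$, which is always solvable. In the nonlinear setting we add the cost coupling $\ell$, because in a translation invariant game the drift $\alpha x_0$ merely shifts the whole population.}\end{remark}

\textbf{Problem (I).} Find a rule, independent of $N$, under which the minor players have $\epsilon_N$-Nash equilibria with $\epsilon_N\to0$, and all such equilibria lead to one outcome chosen in advance by $\A_0$.

\section{The Limiting Game, the NCE System and the Feedback Rule}

In the limiting game there is one representative minor player $\A_1$. The measure $\mu^N$ in \eqref{minor}--\eqref{Ji} is replaced by a continuous $\{\G_t\}$-adapted flow $\mu$ of probability measures, which this player takes as given.

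\begin{definition}\label{d0}
A pair $(\mu,u_1)$ is an equilibrium for a plan if $u_1$ minimizes $J_1$ over $\mathcal U$ and, for each $t$, $\mu_t$ is the conditional law of $x_1(t)$ given $\G_T$ under $P^{u_1}$. A target is a public space together with a plan and an equilibrium for that plan. An equilibrium under a rule is a pair $(\mu,u_1)$, defined over any extension of the public space of the rule, which is an equilibrium for the plan that the rule produces from $\mu$.
\end{definition}

For a deterministic $\xi$ and a deterministic plan, equilibria exist by the usual Schauder argument \cite{LL}. With a common noise, the general existence theory produces equilibria which depend on an additional signal \cite{CDL}. This is why we allow an arbitrary public filtration.

From now on (H1) and (H2) are in force, and we fix a target with filtration $\{\G^*_t\}$, plan $(x_0^*,z_0^*,u_0^*)$ and flow $m$. Let $J_0^*$ be its cost for $\A_0$, and let $M_0$ be a bound for $|x_0^*|$. Unless stated otherwise, $C$ and the constants implied by $O(\cdot)$ depend only on the coefficients, $T$, $s$ and $M_0$.\\

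\textbf{Problem (II).} Find a rule under which the target is the only equilibrium.\\

We first derive the Nash certainty equivalence (NCE) system of the target. The result is standard, compare \cite{CDLL}, and we include a proof since the filtration is general. Put
$$\bar b(t,x)=b(x,m_t)+\alpha x_0^*(t),\qquad \bar f(t,x)=f(x,m_t)+\ell(x,x_0^*(t)).$$

\begin{lemma}\label{l1}
There is a c\`adl\`ag $\{\G^*_t\}$-adapted random field $v$, with $\|v(t)\|_{C^j}\le C_j$ for every $j$, such that
\begin{equation}\label{nce}
\left\{\begin{aligned}
&dv=-\big[\tfrac12\Delta v-\tfrac12|Dv|^2+\bar b\cdot Dv+\bar f\big]dt+d\mathcal N,&& v(T)=g(\cdot,m_T),\\
&\partial_tm=\tfrac12\Delta m-\mathrm{div}\big((\bar b-Dv)m\big),&& m|_{t=0}=m_0,
\end{aligned}\right.
\end{equation}
where $\mathcal N(\cdot,x)$ is a martingale. It\^o's formula applies to $v(t,x_i(t))$ with no cross-variation term. The equilibrium control of the target is $-Dv(t,x_1(t))$, and $\|m_t-m_{t'}\|\le C|t-t'|$.
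\end{lemma}
{\it Proof.} Let $\mathcal H$ be a smooth compactly supported function equal to $\frac12|p|^2$ on a large ball, and let $S_t=e^{t\Delta/2}$. Consider the equation
$$v(t)=\E\Big[S_{T-t}g(\cdot,m_T)+\int_t^TS_{t'-t}\big(\bar f+\bar b\cdot Dv-\mathcal H(Dv)\big)(t')dt'\ \Big|\ \G^*_t\Big].$$
Since $\|S_t\psi\|_{C^{j+1}}\le Ct^{-1/2}\|\psi\|_{C^j}$, the right side is a contraction for the norm $\mathrm{ess\,sup}\,e^{-\gamma(T-t)}\|v(t)\|_{C^1}$ when $\gamma$ is large. On bounded subsets of $C^j$, the $C^j$-norm of $\bar f+\bar b\cdot Dv-\mathcal H(Dv)$ grows at most linearly in $\|v\|_{C^{j+1}}$. The same weighted estimate therefore bounds the Picard iterates in every $C^j$, by induction on $j$.

The Fourier coefficients of the fixed point have c\`adl\`ag versions and satisfy the first equation of \eqref{nce}, with $\mathcal H(Dv)$ in place of $\frac12|Dv|^2$. Their values, drifts and martingale parts decay uniformly, faster than any power of the frequency. The martingale parts are orthogonal to $W_i$. The product rule, applied term by term, gives It\^o's formula for $v$ and for its derivatives.

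Apply this formula to $Dv$ along a diffusion started at $(t,x)$ with drift $\bar b-D\mathcal H(Dv)$ and an independent Brownian motion. The terms containing $\mathcal H$ cancel. With essential suprema over $(\omega,x)$, we obtain
$$\|Dv(t)\|_\infty\le\|Dg\|_\infty+\int_t^T\big(\|D\bar f\|_\infty+\|D\bar b\|_\infty\|Dv(t')\|_\infty\big)dt'.$$
Gronwall's inequality bounds $Dv$ independently of $\mathcal H$, so the truncation is inactive if the ball is large enough.

Finally, It\^o's formula shows that the cost of a control $u_1$ against the target is
$$\E v(0,x_{10})+\tfrac12\E\int_0^T|u_1(t)+Dv(t,x_1(t))|^2dt.$$
This identifies the equilibrium control. Conditioning on $\G^*_T$ gives the equation for $m$, whose right side is bounded in $\|\cdot\|$. \hfill$\Box$\\

Next we show that a short excursion of $x_0$ can imitate any transfer. After the Hopf--Cole transform, this is close to the controllability theorem of \cite{DPU} for the bilinear heat equation. We give a direct proof of the form that we need. For $y\in\R^q$ put
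$$\mathcal R[w,y]=\partial_tw-\tfrac12|Dw|^2+\alpha y\cdot Dw+\ell(\cdot,y).$$
Below, $w$ always denotes a function on $[0,\theta]\times\T^d$ which is continuous, and is smooth on each of finitely many closed time intervals covering $[0,\theta]$.

\begin{lemma}\label{l2}
For every $\psi\in C^\infty(\T^d)$ and $h>0$, there are $\theta\in(0,h)$, smooth functions $\kappa:\R\to[0,1]$ and $r:\R\to\R^q$ supported in $(0,\theta)$, and a function $w$ with $w(0)=\psi$, $w(\theta)=0$, such that
\begin{equation}\label{pulse}
\int_0^\theta\Big(\|w(t)\|_{C^2}+\sup_{|y|\le M_0}\big\|\mathcal R[w,(1-\kappa(t))y+r(t)](t)\big\|_\infty\Big)dt\le1 .
\end{equation}
\end{lemma}
{\it Proof.} For smooth $\psi,\psi'$, let $\mathbf c(\psi,\psi')$ be the infimum of
$$\int_0^\theta\big(1+\|w\|_{C^2}+\|\mathcal R[w,r]\|_\infty\big)dt$$
over all $\theta>0$, all piecewise constant $r$, and all $w$ with $w(0)=\psi$ and $w(\theta)=\psi'$. Concatenation gives the triangle inequality for $\mathbf c$. Linear interpolation with $r=0$ and $\theta\to0$ gives $\mathbf c(\psi,\psi')\le\|\psi-\psi'\|_\infty$. Hence
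$$\mathcal C=\{\varphi\in C^\infty:\ \mathbf c(\psi+\varphi,\psi)=0\text{ for all }\psi\in C^\infty\}$$
is closed under sums and under uniform limits within $C^\infty$. The set $\mathcal L=\{\varphi:\R\varphi\subset\mathcal C\}$ is a linear space, closed under the same limits.

\emph{Step 1: $\Phi\subset\mathcal L$.} Let $\varphi\in\Phi$ and $\theta>0$. By (H2)(a), there is a convex combination with $\sum_j\pi_j\ell(\cdot,y_j)=\varphi/\theta$ and $\sum_j\pi_j\alpha y_j=0$. Let $r$ have period $\theta/k$, where $k$ is an integer, and equal $y_j$ during a fraction $\pi_j$ of each period. Put
$$Y(t)=\int_0^t\alpha r(t')dt',\qquad \tilde w(t)=\psi+\int_t^\theta\ell(\cdot,r(t'))dt',\qquad w(t,x)=\tilde w(t,x-Y(t)).$$
Then $w(0)=\psi+\varphi$, $w(\theta)=\psi$, and
$$\mathcal R[w,r]=\ell(x,r)-\ell(x-Y,r)-\tfrac12|Dw|^2.$$
As $k\to\infty$, we have $Y\to0$ and $\tilde w(t)\to\psi+(1-t/\theta)\varphi$ in $C^2$, uniformly in $t$. Thus $\mathbf c(\psi+\varphi,\psi)\le C(\psi,\varphi)\theta$, and we let $\theta\to0$.

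\emph{Step 2: if $\varphi\in\mathcal L$, then $-|D\varphi|^2\in\mathcal C$.} For $c\ge1$ take
$$\theta=2/c^2,\qquad r=0,\qquad w(t)=\psi+c\varphi-(1-t/\theta)|D\varphi|^2 .$$
The terms of order $c^2$ in $\mathcal R[w,0]$ cancel. Therefore $\mathbf c(\psi+c\varphi-|D\varphi|^2,\psi+c\varphi)\le C(\psi,\varphi)/c$. Since $\pm c\varphi\in\mathcal C$, the same bound holds for $\mathbf c(\psi-|D\varphi|^2,\psi)$. Let $c\to\infty$.

\emph{Step 3: $\mathcal L=C^\infty$.} By Steps 1 and 2 and (H2)(b),
$$c^2|D\varphi_l|^2=c^2\sum_{j}|D\varphi_j|^2-\sum_{j\ne l}|D(c\varphi_j)|^2\in\mathcal C .$$
For $\varphi\in\mathcal L$, the function $c^2|D\varphi_l|^2-|D(c\varphi_l+\varphi/c)|^2$ thus belongs to $\mathcal C$. It tends uniformly to $-2D\varphi_l\cdot D\varphi$ as $c\to\infty$. Applying this to all multiples of $\varphi$, we see that $D\varphi_l\cdot D\varphi\in\mathcal L$. By (H2)(b), $\mathcal L$ is dense, and hence it equals $C^\infty$.

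\emph{Step 4.} We now have $\mathbf c(\psi,0)=0$. Choose $(\theta,\tilde r,w)$ for which the integral defining $\mathbf c(\psi,0)$ is less than $\min(h,\frac12)$. Choose smooth $\kappa,r$ supported in $(0,\theta)$, with $0\le\kappa\le1$ and $|r|\le\sup|\tilde r|$, such that $\kappa=1$ and $r=\tilde r$ outside a subset of $[0,\theta]$ of small measure. The integrand in \eqref{pulse} is bounded independently of this subset. So \eqref{pulse} holds when its measure is small enough. \hfill$\Box$\\

We call $(\kappa,r,w)$ a \emph{pulse for} $\psi$, and extend $w$ by zero after time $\theta$. To \emph{launch} it at a stopping time $\tau\le T-h$ means to use
\begin{equation}\label{launch}
\left\{\begin{aligned}
&u_0=(1-\kappa)u_0^*+B_0^{-1}\big(\dot r-A_0r-\dot\kappa x_0^*\big),\\
&x_0=(1-\kappa)x_0^*+r,\qquad z_0=(1-\kappa)z_0^*,
\end{aligned}\right.
\end{equation}
where $\kappa$, $r$ and their derivatives are evaluated at $t-\tau$. By the product rule this triple solves \eqref{major}, including the terminal condition. In general a backward state reacts today to the controls expected tomorrow. Here it does not: the pulse returns $x_0$ to the plan, and so $x_0=x_0^*$ up to time $\tau$.

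We can now define the rule. Let $n\ge1$, $h=T/(n+1)$ and $t_k=kh$. Take a smooth nonnegative partition of unity $e_1,\dots,e_{n'}$ on $\T^d$, with $e_j$ supported within distance $h$ of a point $c_j$. Put $K=n'/h$, and fix a pulse of duration less than $h$ for each of the $2n'$ functions $\pm Ke_j$. From the observed flow $\mu$ the major player computes $\rho_t=\mu_t-m_t$ and
\begin{align*}
\Gamma_t(x)&=f(x,\mu_t)-f(x,m_t)+\big(b(x,\mu_t)-b(x,m_t)\big)\cdot Dv(t,x),\\
G_t(x)&=g(x,\mu_t)-g(x,m_t),\\
\Theta_k(x)&=\int_{t_{k-1}}^{t_k}\Gamma_t(x)dt+\one_{\{k=n\}}G_{t_n}(x),\qquad 1\le k\le n .
\end{align*}
By (H1) and Lemma \ref{l1}, with a constant $\bar C\ge1$ independent of $h$,
\begin{equation}\label{gam}
\|\Gamma_t\|_{C^1}+\|G_t\|_{C^1}\le C\|\rho_t\|,\qquad \sum_{k=1}^n\|\Theta_k\|_{C^1}\le\bar C .
\end{equation}
Define
\begin{equation}\label{lam}
\lambda_{k,j}^\pm=\frac{\max\{\mp\Theta_k(c_j),0\}}{K},\qquad \Lambda_k=\sum_{j}(\lambda^+_{k,j}+\lambda^-_{k,j})\le h\|\Theta_k\|_\infty .
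\end{equation}
We always take $h\le1/\bar C$, so that $\Lambda_k\le1$. Add to the public space of the target independent uniform variables $U_1,\dots,U_n$, where $U_k$ is revealed at time $t_k$.\\

\textbf{Rule (R$_h$).} \emph{Follow the plan of the target. At each time $t_k$, $1\le k\le n$, if no pulse has been launched yet, use $U_k$ to launch the pulse for $\pm Ke_j$ with probability $\lambda^\pm_{k,j}$, and no pulse with probability $1-\Lambda_k$.}\\

Let $\tau$ be the time of the launch, with $\tau=T$ if there is none. The rule uses finitely many pulses, so $x_0$ is bounded. It observes only finitely many functionals of the flow, and the launch probabilities are Lipschitz in them. Whatever the minor players do, a pulse occurs with probability at most $\bar Ch$.

\begin{theorem}\label{t1}
Assume \emph{(H1)} and \emph{(H2)}, and fix any target. There is $h_0>0$, depending only on the coefficients, $T$, $s$ and $M_0$, such that for $h\le h_0$ there is exactly one equilibrium under \emph{(R$_h$)} over each extension of the public space. It is given by $\mu=m$ and $u_1(t)=-Dv(t,x_1(t))$. In this equilibrium almost surely no pulse is launched, so the major player follows its plan and pays $J_0^*$.
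\end{theorem}

The proof is given in Section 4, together with the analysis of the finite game. Let $V^{\rm opt}$ be the infimum of the cost of $\A_0$ over all targets. This is the value for a leader who may select the equilibrium. Let $V^{\rm pes}$ be the infimum, over all rules which have an equilibrium, of the supremum of that cost over the equilibria under the rule. We use the convention $\inf\emptyset=+\infty$.

\begin{corollary}\label{c1}
Under \emph{(H1)} and \emph{(H2)}, $V^{\rm pes}=V^{\rm opt}$.
\end{corollary}
{\it Proof.} An equilibrium under a rule, together with the resulting plan, is a target. Hence $V^{\rm pes}\ge V^{\rm opt}$. By Theorem \ref{t1}, $V^{\rm pes}$ is at most the cost of any target. \hfill$\Box$

\begin{remark}\emph{Here is an example. Take $d=1$, $\alpha=0$, $\xi=0$, $b=f=0$, $m_0$ uniform, and
$$\ell(x,y)=y_1+y_2\cos x+y_3\sin x,\qquad g(x,\mu)=-\gamma\,e(x)\langle\mu,e\rangle,\qquad e(x)=\cos2x .$$
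Under the plan $x_0=0$, the Hopf--Cole formula shows that the best response to the conjecture $\langle\mu_T,e\rangle=z$ produces the value
$$\Sigma(z)=\int\frac{S_T\big(e\exp(\gamma ze)\big)}{S_T\big(\exp(\gamma ze)\big)}\,dm_0 .$$
The function $\Sigma$ is continuous, odd and less than $1$, and $\Sigma(\frac12)>\frac12$ for large $\gamma$. So there are at least three equilibria, one with $z=0$ and one with $z>\frac12$ among them. Theorem \ref{t1} makes any of them unique, although $\ell(\cdot,y)$ is orthogonal to $\cos2x$.}

\emph{Now let $f_0(y,\mu)=|y|^2+\langle\mu,e\rangle^2$ and $g_0=0$, so that $V^{\rm pes}=V^{\rm opt}=0$. The plan $x_0=0$ attains this value at the equilibrium $z=0$ and has a positive cost at the other two. Under (R$_h$), with the uniform flow as target, only the cost $0$ remains.}\end{remark}

\section{$\epsilon$-Nash Equilibrium Analysis}

We return to Problem (I). The major player applies (R$_h$) to the empirical flow $\mu^N$, and the game is played over any extension of the public space.

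\begin{definition}\label{d1}
For $\epsilon\ge0$, a profile $u\in\mathcal U^N$ is an $\epsilon$-Nash equilibrium if
$$J_i(u)\le J_i(u_i',u_{-i})+\epsilon\qquad\text{for all }1\le i\le N\text{ and }u_i'\in\mathcal U .$$
\end{definition}

The decentralized strategies are $\tilde u_i(t)=-Dv(t,x_i(t))$.

\begin{theorem}\label{t2}
Assume \emph{(H1)} and \emph{(H2)}, fix any target, and let $h\le h_0$. There is a constant $C_*$, which depends on the target and the rule but not on $N$, $\epsilon$ or the extension, such that the following holds under \emph{(R$_h$)}.

\emph{(i)} The profile $(\tilde u_1,\dots,\tilde u_N)$ is a $C_*/\sqrt N$-Nash equilibrium.

\emph{(ii)} Every $\epsilon$-Nash equilibrium $u$ satisfies
\begin{gather}
\max_{1\le i\le N}\E\int_0^\tau|u_i-\tilde u_i|^2dt+\sup_{0\le t\le T}\E\|\mu^N_{t\wedge\tau}-m_{t\wedge\tau}\|^2\le C_*\Big(\epsilon+\frac1N\Big),\label{r1}\\
P^u(\tau<T)+\sup_{0\le t\le T}\E\|\mu^N_t-m_t\|+\big(J_0(u)-J_0^*\big)^+\le C_*\sqrt{\epsilon+\frac1N}.\label{r2}
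\end{gather}
\end{theorem}

We prove Theorems \ref{t1} and \ref{t2} together, through four lemmas. In the \emph{finite case}, $u\in\mathcal U^N$ is any profile and $\mu=\mu^N$. In the \emph{limiting case}, $(\mu,u_1)$ is an equilibrium under (R$_h$), the only index is $i=1$, and $1/N$ and $\epsilon$ are read as $0$. Expectations are taken under $P^u$. Put
$$\beta_i(t)=\big(u_i(t)-\tilde u_i(t)\big)\one_{\{t<\tau\}},\qquad I_i=\E\int_0^T|\beta_i|^2dt,\qquad \mathcal E=\bar I+\frac1N,$$
where $\bar I$ is the average of the $I_i$. These quantities are finite. In the four lemmas, \emph{the constants do not depend on $h$, the pulses, $N$ or $u$}.

Two facts about the lotteries will be used. By the definition of an extension, $U_k$ is independent of $\G^*_T\vee\F_{t_k-}$ under $Q$. The density of $P^u$ on $\G_T\vee\F_{t_k}$ is $\F_{t_k-}$-measurable, since the density process is continuous. Therefore:
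\begin{description}
\item[(L1)] $U_k$ is uniform and independent of $\G^*_T\vee\F_{t_k-}$ under every $P^u$.
\item[(L2)] The conditional expectation given $\F_{t_k-}$ of a bounded $\F_{t_k}$-measurable variable is the same under every $P^u$.
\end{description}
Note also that $\Theta_k$, $x_i(t_k)$ and the event $\{\tau\ge t_k\}$ are $\F_{t_k-}$-measurable.

\begin{lemma}\label{l3}
We have
\begin{equation}\label{rho}
\sup_{0\le t\le T}\E\|\rho_{t\wedge\tau}\|^2\le C\mathcal E,\qquad \E\|\rho_\tau-\rho_{t_n\wedge\tau}\|^2\le Ch\,\mathcal E .
\end{equation}
\end{lemma}
{\it Proof.} Before $\tau$ we have $x_0=x_0^*$. In the finite case, It\^o's formula and \eqref{nce} give, on $[0,\tau]$,
\begin{equation}\label{eqrho}
d\rho=\big[\tfrac12\Delta\rho-\mathrm{div}\,\mathcal J\big]dt+d\mathcal M,
\end{equation}
where
$$\mathcal J=(\bar b-Dv)\rho+\big(b(\cdot,\mu)-b(\cdot,m)\big)\mu+\frac1N\sum_{i}\beta_i\delta_{x_i},\qquad d\hat{\mathcal M}(p)=-\frac{\mathrm i}N\sum_ie^{-\mathrm ip\cdot x_i}p\cdot dW_i .$$
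In the limiting case, conditioning on $\G_T$ gives \eqref{eqrho} with $\mathcal M=0$ and with $\E[\beta_1\delta_{x_1}|\G_T]$ as the last term of $\mathcal J$.

Multiplication by $\bar b-Dv$ is bounded for $|\cdot|_s$, by Lemma \ref{l1}. The other two terms of $\mathcal J$ are estimated by their total variation. Thus
\begin{equation}\label{flux}
\E\int_0^{t\wedge\tau}|\mathcal J|_s^2dt'\le C\int_0^t\E|\rho_{t'\wedge\tau}|_s^2dt'+C\bar I .
\end{equation}
By \eqref{eqrho}, the drift of $|\hat\rho(p)|^2$ is at most
$$-|p|^2|\hat\rho(p)|^2+2|p|\,|\hat\rho(p)|\,|\hat{\mathcal J}(p)|+\frac{|p|^2}N\le|\hat{\mathcal J}(p)|^2+\frac{|p|^2}N .$$
Take expectations, multiply by $(1+|p|^2)^{-s}$, and sum over $p$. Since $s>d/2+1$ and $\E|\rho_0|_s^2\le C/N$, estimate \eqref{flux} and Gronwall's inequality give $\sup_t\E|\rho_{t\wedge\tau}|_s^2\le C\mathcal E$. This implies the first bound.

For the second, note that $\|\frac12\Delta\rho-\mathrm{div}\,\mathcal J\|\le C(|\rho|_s+|\mathcal J|_s)$ and $\tau-t_n\wedge\tau\le h$. By the Cauchy--Schwarz inequality and \eqref{flux}, the drift in \eqref{eqrho} contributes at most $Ch\mathcal E$. The martingale contributes at most $Ch/N$. \hfill$\Box$\\

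We turn to the cost of $\A_i$. On $\{\tau<T\}$, let $R_i$ be the conditional expectation given $\F_\tau$ of the cost of $\A_i$ after time $\tau$, including the terminal cost. Let $R_i^\circ$ be the same quantity when $\A_i$ uses $-Dw(t-\tau,x_i(t))$ after $\tau$ and the others keep their strategies. Here $w$ belongs to the pulse that was launched. By Bayes' formula, neither quantity changes if the control processes are modified only before $\tau$.

Put $R_i'=\min(R_i,R_i^\circ)$. Player $\A_i$ attains $R_i'$ by switching to $-Dw$ on the $\F_\tau$-measurable event $\{R_i^\circ<R_i\}$. We call this the \emph{better continuation}. Define $V=\E v(0,x_{i0})$, which does not depend on $u$, and
\begin{equation}\label{psi}
\begin{aligned}
\Psi_i={}&\int_0^\tau\Gamma_t(x_i(t))dt+\one_{\{\tau=T\}}G_T(x_i(T))\\
&+\sum_{k=1}^n\E\Big[\one_{\{\tau=t_k\}}\big(R_i'-v(t_k,x_i(t_k))\big)\Big|\F_{t_k-}\Big].
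\end{aligned}
\end{equation}
The $k$-th summand vanishes on $\{\tau<t_k\}$, so $\Psi_i$ is $\F_\tau$-measurable.

\begin{lemma}\label{l4}
If the pulse for $\psi$ is launched, then $|R_i'-\psi(x_i(\tau))|\le C$. Moreover,
\begin{equation}\label{cost1}
J_i(u)=V+\tfrac12I_i+\E\Psi_i+\E\big[\one_{\{\tau<T\}}(R_i-R_i')\big].
\end{equation}
If $u_i'\in\mathcal U$ is arbitrary before $\tau$ and equals the better continuation afterwards, then
\begin{equation}\label{cost2}
J_i(u_i',u_{-i})=V+\E'\Big[\tfrac12\int_0^\tau|u_i'-\tilde u_i|^2dt+\Psi_i\Big],
\end{equation}
where $\E'$ corresponds to $(u_i',u_{-i})$ and $\Psi_i$ is the same random variable as in \eqref{cost1}.
\end{lemma}
{\it Proof.} During the pulse, the drift of $w(t-\tau,x_i(t))$ plus $\frac12|u_i|^2+\ell(x_i,x_0)$ equals
$$\tfrac12|u_i+Dw|^2+\mathcal R[w,x_0]+\tfrac12\Delta w+b\cdot Dw .$$
By \eqref{pulse} and \eqref{launch}, the last three terms have time integral $O(1)$. After the pulse, $x_0=x_0^*$ and so $\ell$ is bounded. The costs $f,g$ are always bounded. Hence
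\begin{equation}\label{R}
R_i=\psi(x_i(\tau))+\tfrac12\E\Big[\int_\tau^T|u_i+Dw|^2dt\Big|\F_\tau\Big]+O(1).
\end{equation}
The same formula holds for $R_i^\circ$ without the middle term. This proves the first claim.

Before $\tau$, by \eqref{nce}, the drift of $v(t,x_i(t))$ plus the running cost equals $\frac12|\beta_i|^2+\Gamma_t(x_i)$. Therefore
$$J_i(u)=V+\tfrac12I_i+\E\Big[\int_0^\tau\Gamma_t(x_i)dt+\one_{\{\tau=T\}}G_T(x_i(T))+\one_{\{\tau<T\}}\big(R_i-v(\tau,x_i(\tau))\big)\Big],$$
which is \eqref{cost1}. For $(u_i',u_{-i})$ the continuation cost is $R_i'$, and the same computation together with (L2) gives \eqref{cost2}. \hfill$\Box$\\

Thus $\Psi_i$ collects what remains of the influence of the population on $\A_i$. The next lemma shows that the lotteries cancel most of it. Put
$$\Xi=\int_0^\tau\|\rho_t\|dt+\|\rho_{t_n\wedge\tau}\|+\|\rho_\tau\| .$$
By \eqref{gam} and Lemma \ref{l3},
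\begin{equation}\label{xi}
\Xi\le C,\qquad \E\Xi^2\le C\mathcal E,\qquad \sum_{k=1}^n\one_{\{\tau\ge t_k\}}\|\Theta_k\|_{C^1}\le C\Xi .
\end{equation}

\begin{lemma}\label{l5}
We have $|\Psi_i|\le C\Xi$ and $\E\Psi_i^2\le Ch\,(I_i+\mathcal E)$.
\end{lemma}
{\it Proof.} By \eqref{lam}, $K(\lambda^+_{k,j}-\lambda^-_{k,j})=-\Theta_k(c_j)$. By (L1), Lemma \ref{l4} and the boundedness of $v$, the $k$-th summand in \eqref{psi} equals
$$\one_{\{\tau\ge t_k\}}\Big[-\sum_j\Theta_k(c_j)e_j(x_i(t_k))+O(\Lambda_k)\Big]=\one_{\{\tau\ge t_k\}}\Big[-\Theta_k(x_i(t_k))+O\big(h\|\Theta_k\|_{C^1}\big)\Big].$$
With \eqref{gam} and \eqref{xi}, this gives $|\Psi_i|\le C\Xi$. Let $t^+$ be the first grid point strictly after $t$. Inserting the definition of $\Theta_k$, we obtain
\begin{equation}\label{dec}
\begin{aligned}
\Psi_i={}&\int_0^{t_n\wedge\tau}\big[\Gamma_t(x_i(t))-\Gamma_t(x_i(t^+))\big]dt+\one_{\{\tau=T\}}\big[G_{t_n}(x_i(T))-G_{t_n}(x_i(t_n))\big]\\
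&+\one_{\{\tau=T\}}(G_T-G_{t_n})(x_i(T))-\one_{\{\tau=t_n\}}G_{t_n}(x_i(t_n))\\
&+\int_{t_n\wedge\tau}^\tau\Gamma_t(x_i(t))dt+O(h\Xi).
\end{aligned}
\end{equation}
We bound the second moment of each term. On $\{t<\tau\}$ we have $\tau\ge t^+$, and so
$$\mathrm{dist}(x_i(t),x_i(t^+))\le Ch+\int_t^{t^+}|\beta_i|dt'+|W_i(t^+)-W_i(t)| .$$
The Brownian increment is independent of $\F_t$, and $\|\rho_t\|\le C$. Lemma \ref{l3} then yields
$$\E\big[\one_{\{t<\tau\}}\|\rho_t\|^2\,\mathrm{dist}(x_i(t),x_i(t^+))^2\big]\le Ch\,(\mathcal E+I_i),\qquad 0\le t<T .$$
By \eqref{gam}, this controls the first term of \eqref{dec}. With $t=t_n$ it controls the second.

By \eqref{g2} and Lemma \ref{l1}, the third term is at most $C\|\rho_\tau-\rho_{t_n\wedge\tau}\|+Ch\|\rho_{t_n\wedge\tau}\|$ in absolute value. Its second moment is $O(h\mathcal E)$ by \eqref{rho}. By (L1) and $\Lambda_n\le\bar Ch$, the second moment of the fourth term is at most
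$$C\,\E\big[\one_{\{\tau\ge t_n\}}\Lambda_n\|\rho_{t_n}\|^2\big]\le Ch\,\mathcal E .$$
The last two terms have second moments $O(h^2\mathcal E)$. \hfill$\Box$\\

A direct comparison of $u_i$ with $\tilde u_i$ would bound $I_i$ by a quantity of first order in $\Psi_i$, and would involve the law of $\Psi_i$ after a deviation. We need a quadratic bound under the equilibrium law. We obtain it by letting $\A_i$ follow $\tilde u_i$ only with a fixed small probability. As in Kuhn's theorem on behavior strategies, this mixture is realized by a single control.

\begin{lemma}\label{l6}
If $u$ is an $\epsilon$-Nash equilibrium and $|\Psi_i|\le M$, then
$$I_i\le8e^{2M}\big(\epsilon+4\E\Psi_i^2\big).$$
\end{lemma}
{\it Proof.} Let $\eta=\frac12e^{-2M}$, $a=1-\eta$, and
$$Z_t=a+\eta\exp\Big(-\int_0^t\beta_i\cdot dW_i-\frac12\int_0^t|\beta_i|^2dt'\Big).$$
Then $Z_0=1$, $Z>a$ and $dZ=-(Z-a)\beta_i\cdot dW_i$. Let $u_i'=u_i-(1-a/Z)\beta_i$ before $\tau$, followed by the better continuation. This control is bounded, and $u_i'-\tilde u_i=(a/Z)\beta_i$ before $\tau$. By Girsanov's theorem, the density of $P^{(u_i',u_{-i})}$ with respect to $P^u$ on $\F_{t\wedge\tau}$ is $Z_{t\wedge\tau}$. So \eqref{cost2} becomes
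$$J_i(u_i',u_{-i})=V+\E\Big[\frac12\int_0^\tau\frac{a^2}{Z_t}|\beta_i|^2dt+Z_\tau\Psi_i\Big].$$
The last term in \eqref{cost1} is nonnegative. Hence the $\epsilon$-Nash property gives
\begin{equation}\label{S}
\mathcal S:=\frac12\E\int_0^\tau\Big(1-\frac{a^2}{Z_t}\Big)|\beta_i|^2dt\le\epsilon+\E\big[(Z_\tau-1)\Psi_i\big].
\end{equation}

Define $F\ge0$ on $(a,\infty)$ by $F(1)=F'(1)=0$ and $F''(z)=1/(z(z-a))$. By It\^o's formula, localization and Fatou's lemma,
$$\E F(Z_\tau)\le\frac12\E\int_0^\tau\Big(1-\frac a{Z_t}\Big)|\beta_i|^2dt\le\mathcal S .$$
We claim that
\begin{equation}\label{young}
(z-1)y\le\tfrac12F(z)+4y^2\qquad\text{for }z>a,\ |y|\le M .
\end{equation}
For $z\le2$ we have $F''\ge\frac14$ and so $F(z)\ge(z-1)^2/8$. Then \eqref{young} follows from Young's inequality. For $z\ge2$,
$$F'(z)\ge F'(2)=\frac1a\log\frac{1+\eta}{2\eta}\ge2M .$$
Thus $\frac12F(z)-(z-1)y$ is nondecreasing on $[2,\infty)$, and the claim follows.

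Combining \eqref{S} and \eqref{young}, we get $\mathcal S\le\epsilon+\frac12\mathcal S+4\E\Psi_i^2$. Finally, $1-a^2/Z\ge\eta$ gives $\mathcal S\ge\frac12\eta I_i$, and the lemma follows. \hfill$\Box$\\

By Lemma \ref{l5} and \eqref{xi}, Lemma \ref{l6} applies with $M$ independent of $h$. Thus every $\epsilon$-Nash equilibrium, and every equilibrium of the limiting game, satisfies
$$I_i\le\hat C\epsilon+\hat Ch\Big(I_i+\bar I+\frac1N\Big),$$
where $\hat C$ is independent of $h$, $N$ and $u$. We set $h_0=\min\{1/\bar C,1/(4\hat C)\}$. For $h\le h_0$, taking the maximum over $i$ gives
\begin{equation}\label{key}
\max_iI_i+\mathcal E\le C\Big(\epsilon+\frac1N\Big).
\end{equation}
Further, for any profile and any nonnegative square integrable $\G^*_T$-measurable variable $Y$, (L1), \eqref{lam} and \eqref{xi} give
\begin{equation}\label{prob}
\E\big[\one_{\{\tau<T\}}Y\big]=\sum_{k=1}^n\E\big[\one_{\{\tau\ge t_k\}}\Lambda_kY\big]\le C\,\E[\Xi Y]\le C\sqrt{\mathcal E}\,(\E Y^2)^{1/2}.
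\end{equation}

\emph{Proof of Theorem} \ref{t1}. If $\mu=m$, then every $\Theta_k$ vanishes and the rule returns the plan of the target. The martingale in \eqref{nce} remains a martingale on every extension, so $\tilde u_1$ is still optimal. Its Girsanov density is measurable with respect to $\G^*_T\vee\sigma(x_{10},\tilde W_1)$, and $(x_{10},\tilde W_1)$ is independent of $\G_T$ under $Q$. Hence the conditional law of $x_1(t)$ given $\G_T$ is $m_t$. So $(m,\tilde u_1)$ is an equilibrium.

Conversely, let $(\mu,u_1)$ be any equilibrium. By \eqref{key}, $I_1=\mathcal E=0$. Then \eqref{prob} with $Y=1$ gives $\tau=T$ almost surely. Therefore $u_1=\tilde u_1$, and Lemma \ref{l3} gives $\mu=m$. \hfill$\Box$\\

\emph{Proof of Theorem} \ref{t2}. The rule is now fixed, and the constants may depend on it and on the target.

(i) Let $\A_i$ use any $u_i\in\mathcal U$, while the others use $\tilde u_j$. Then $\mathcal E=(1+I_i)/N$. By Lemma \ref{l5} and \eqref{xi}, $\E|\Psi_i|\le C\sqrt{\mathcal E}$. So \eqref{cost1} yields
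$$J_i(u_i,\tilde u_{-i})\ge V+\frac12I_i-C\sqrt{\frac{1+I_i}N}\ge V-\frac{C'}{\sqrt N}.$$
If $u_i=\tilde u_i$, then $I_i=0$ and $\mathcal E=1/N$. In this case \eqref{R} shows that $R_i-R_i'$ is bounded, because $Dv$ and the finitely many $Dw$ are bounded. By \eqref{cost1} and \eqref{prob}, $J_i(\tilde u)\le V+C/\sqrt N$. The two bounds prove (i).

(ii) Estimate \eqref{r1} follows from \eqref{key} and Lemma \ref{l3}. The bound on $P^u(\tau<T)$ follows from \eqref{key} and \eqref{prob} with $Y=1$. The bound on $\E\|\rho_t\|$ then follows from
$$\|\rho_t\|\le\|\rho_{t\wedge\tau}\|+C\one_{\{\tau<T\}} .$$
It remains to consider the major player. By \eqref{launch} we have $x_0(0)=x_0^*(0)$ and
\begin{align*}
f_0(x_0,\mu^N_t)&\le f_0(x_0^*,m_t)+C\|\rho_t\|+C\one_{\{\tau<T\}},\\
|u_0|^2&\le|u_0^*|^2+C\one_{\{\tau<T\}}(1+|u_0^*|).
\end{align*}
The target has the same law under every $P^u$. Applying \eqref{prob} with $Y=\int_0^T(1+|u_0^*|)dt$, we get $J_0(u)\le J_0^*+C\sqrt{\mathcal E}$. With \eqref{key}, this proves \eqref{r2}. \hfill$\Box$

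\begin{remark}\emph{The order $1/N$ in \eqref{r1} cannot be improved. Indeed $\E\|\mu_0^N-m_0\|^2=c/N$, with $c>0$ unless $m_0$ is a point mass. Part (ii) covers exact Nash equilibria whenever they exist, but the only existence statement that we make for the finite game is part (i). For any number $\gamma>V^{\rm opt}$, choose a target with $J_0^*<\gamma$. Then one rule keeps the cost of $\A_0$ below $\gamma$ in all $\epsilon$-Nash equilibria, once $N$ is large and $\epsilon$ is small.}\end{remark}

\section{Conclusion}

For smooth mean field games on the torus with quadratic control costs, a backward major player with an invertible control matrix and a saturating coupling can take the place of monotonicity. By committing to a randomized rule, it makes any given equilibrium with a bounded major state the unique one, on any horizon and at no extra cost in the limit. The same rule forces all approximate closed-loop equilibria of the finite game to converge to that equilibrium.

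Several questions remain. The pulses are rare but may be very large, and we have not estimated their size. We do not know whether the lotteries can be removed, or whether fewer than four linear instruments suffice in every dimension. It would also be interesting to know how much of the result survives when the major player cannot commit.

\begin{thebibliography}{99}\small

\bibitem{AS91} D. Abreu and A. Sen, Virtual implementation in Nash equilibrium, \emph{Econometrica} 59 (1991), 997--1021.

\bibitem{AS05} A. Agrachev and A. Sarychev, Navier--Stokes equations: controllability by means of low modes forcing, \emph{J. Math. Fluid Mech.} 7 (2005), 108--152.

\bibitem{ACK} A. Atkeson, V. V. Chari and P. J. Kehoe, Sophisticated monetary policies, \emph{Quart. J. Econ.} 125 (2010), 47--89.

\bibitem{BCCD} E. Bayraktar, A. Cecchin, A. Cohen and F. Delarue, Finite state mean field games with Wright--Fisher common noise, \emph{J. Math. Pures Appl.} 147 (2021), 98--162.

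\bibitem{BP} K. Beauchard and E. Pozzoli, Small-time approximate controllability of bilinear Schr\"odinger equations and diffeomorphisms, preprint, 2024.

\bibitem{BCY} A. Bensoussan, M. H. M. Chau and S. C. P. Yam, Mean field games with a dominating player, \emph{Appl. Math. Optim.} 74 (2016), 91--128.

\bibitem{CCP} P. Cardaliaguet, M. Cirant and A. Porretta, Splitting methods and short time existence for the master equations in mean field games, \emph{J. Eur. Math. Soc.} 25 (2023), 1823--1918.

\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions, \emph{The Master Equation and the Convergence Problem in Mean Field Games}, Princeton University Press, 2019.

\bibitem{CDDL} R. Carmona, G. Dayanikli, F. Delarue and M. Lauri\`ere, From Nash equilibrium to social optimum and vice versa: a mean field perspective, arXiv:2312.10526.

\bibitem{CDL} R. Carmona, F. Delarue and D. Lacker, Mean field games with common noise, \emph{Ann. Probab.} 44 (2016), 3740--3803.

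\bibitem{CS} W. Cong and J. Shi, Direct approach of linear-quadratic Stackelberg mean field games of backward-forward stochastic systems, arXiv:2401.15835.

\bibitem{De} F. Delarue, Restoring uniqueness to mean-field games by randomizing the equilibria, \emph{Stoch. Partial Differ. Equ. Anal. Comput.} 7 (2019), 598--678.

\bibitem{DM} F. Delarue and C. Mou, Major-minor mean field games: common noise helps, arXiv:2501.02627.

\bibitem{Dj} M. F. Djete, Stackelberg mean field games: convergence and existence results to the problem of principal with multiple agents in competition, arXiv:2309.00640.

\bibitem{DN} A. Duca and V. Nersesyan, Bilinear control and growth of Sobolev norms for the nonlinear Schr\"odinger equation, \emph{J. Eur. Math. Soc.} 27 (2025).

\bibitem{DPU} A. Duca, E. Pozzoli and C. Urbani, On the small-time bilinear control of a nonlinear heat equation: global approximate controllability and exact controllability to trajectories, arXiv:2407.10521.

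\bibitem{DS} P. H. Dybvig and C. S. Spatt, Adoption externalities as public goods, \emph{J. Public Econ.} 20 (1983), 231--247.

\bibitem{EMP} R. Elie, T. Mastrolia and D. Possama\"i, A tale of a principal and many, many agents, \emph{Math. Oper. Res.} 44 (2019), 440--467.

\bibitem{GHZ} X. Guo, A. Hu and J. Zhang, Optimization frameworks and sensitivity analysis of Stackelberg mean-field games, preprint, 2022.

\bibitem{HWW} J. Huang, S. Wang and Z. Wu, Mean field linear-quadratic-Gaussian (LQG) games: major and minor players, arXiv preprint, March 2014.

\bibitem{H10} M. Huang, Large-population LQG games involving a major player: the Nash certainty equivalence principle, \emph{SIAM J. Control Optim.} 48 (2010), 3318--3353.

\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006), 221--252.

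\bibitem{La} D. Lacker, On the convergence of closed-loop Nash equilibria to the mean field game limit, \emph{Ann. Appl. Probab.} 30 (2020), 1693--1761.

\bibitem{LLF} D. Lacker and L. Le Flem, Closed-loop convergence for mean field games with common noise, \emph{Ann. Appl. Probab.} 33 (2023), 2681--2733.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, Mean field games, \emph{Japan. J. Math.} 2 (2007), 229--260.

\bibitem{LZZ} J. Li, J. Zhang and Z. Zhu, Stackelberg games with a robust leader, arXiv:2607.21890.

\bibitem{Me} C. Meynard, Lipschitz solutions to mean field games with a major player and applications, arXiv:2603.15204.

\bibitem{MZZ} C. Mou, J. Zhang and J. Zhou, Local well-posedness of general mean field game master equations, arXiv:2606.29132.

\bibitem{NH} S. L. Nguyen and M. Huang, Linear-quadratic-Gaussian mixed games with continuum-parametrized minor players, \emph{SIAM J. Control Optim.} 50 (2012), 2907--2937.

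\bibitem{We} E. G. Weyl, A price theory of multi-sided platforms, \emph{Amer. Econ. Rev.} 100 (2010), 1642--1672.

\end{thebibliography}

\end{document}
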